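\documentclass[11pt]{article}

\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage{enumerate}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\tS}{\widetilde{\Sigma}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\mc}{mc}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}

\title{\Large{The eigenvalue bound for the max-$k$-cut of rank 3 graphs}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a regular graph on $n$ vertices with smallest eigenvalue $s$, the eigenvalue bound of Van Dam and Sotirov says that the max-$k$-cut exceeds the expected size of a random $k$-cut by at most $(k-1)n|s|/2k$. For every fixed $k\geq 2$, we determine the sequences of primitive rank 3 graphs for which this excess is attained up to a factor $1-o(1)$. The only obstructions are the Kneser graphs $K(m,2)$ and their $q$-analogues with $q$ fixed.

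The proof uses the classification of rank 3 groups. Its main part concerns graphs defined by a quadratic or Hermitian form over a fixed finite field, in growing dimension. For these graphs we construct partitions into any fixed number of parts that are almost equitable in the mean square sense, for either restricted eigenvalue.
\end{abstract}

\section{Introduction}

A partition of the vertices of a graph $G$ into at most $k$ parts determines a $k$-cut, which consists of the edges whose ends lie in different parts. The max-$k$-cut problem asks for the largest size $\mc_k(G)$ of such a cut. Van Dam and Sotirov \cite{DS} proved that $\mc_k(G)\leq \frac{n(k-1)}{2k}\lambda_{\max}(L)$, where $n$ is the number of vertices and $L$ is the Laplacian matrix. The case $k=2$ is due to Mohar and Poljak \cite{MP}, and Nikiforov \cite{Nik} gave a version for the adjacency matrix. For a regular graph with edge set $E$ and smallest adjacency eigenvalue $s<0$, the bound says that
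\begin{equation}\label{bound}
\mc_k(G)=\frac{k-1}{k}|E|+\rho_k(G)\cdot\frac{(k-1)n|s|}{2k}\qquad\mbox{with } \rho_k(G)\leq 1.
\end{equation}
A random partition achieves the first term on average. The number $\rho_k(G)$ defined by \eqref{bound} therefore measures the quality of the bound.

Much of \cite{DS} is about this quality for highly symmetric graphs. The bound is tight for a range of graphs in the $q$-ary Hamming scheme when $k=q$. This was shown in \cite{DS} subject to a conjecture that was later proved by Brouwer, Cioab\u{a}, Ihringer, and McGinnis \cite{BCIM}. For strongly regular graphs, it was shown in \cite{DS} that the semidefinite programming bound of Frieze and Jerrum \cite{FJ} is the minimum of the eigenvalue bound and $|E|$, and that triangle inequalities help only for the pentagon. This leaves open whether the bound is close to the truth or only hard to improve.

For strongly regular graphs and $k=2$, the rounding of Goemans and Williamson \cite{GW} gives $\rho_2\geq 2/\pi$. Glock, Janzer, and Sudakov \cite{GJS} expressed the order of magnitude of the second term of \eqref{bound} in the parameters of the graph. Poljak and Tuza \cite{PT} found the max-cut of the Kneser graph $K(m,2)$. Related problems for Paley graphs were studied in \cite{CK,MS}. Equality $\rho_k=1$ requires an equitable partition into $k$ parts of the same size, so it often fails for arithmetic reasons. In polar spaces the parts are called tight sets or $m$-ovoids, depending on the eigenvalue; see Bamberg, Kelly, Law, and Penttila \cite{BKLP}.\\

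\noindent{\bf Main results and outline.}
We settle the question of asymptotic tightness for the most symmetric strongly regular graphs, the primitive rank 3 graphs. Theorem \ref{main} states that, for fixed $k$ and $n\to\infty$, these graphs satisfy $\rho_k\to1$, except for the Kneser graphs $K(m,2)$ and the $q$-Kneser graphs $K_q(m,2)$ with $q$ fixed. For the exceptions, $\rho_k$ is eventually bounded away from $1$. Outside these families, no system of valid inequalities and no level of any hierarchy of relaxations can lower the second term of the eigenvalue bound by a constant factor.

In Section \ref{sec:frac} we reduce the problem to finding fractional partitions that are almost integral and almost lie in an eigenspace. Over a large field there are short constructions, most of which distribute the members of a pencil over the $k$ parts. Over a fixed field a pencil has too few members. The natural replacement is a spread, but many orthogonal and unitary polar spaces do not have one.

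Section \ref{sec:new} deals with this difficulty and is the main part of the paper. We add a coordinate from a large extension field, and improve a fractional partition repeatedly by eigenvectors that are supported where it is still fractional. The outcome, Theorem \ref{forms}, holds over every fixed field and does not assume strong regularity. In Section \ref{sec:rank3} we combine it with the classification of rank 3 groups.

\section{The eigenvalue bound and fractional partitions}\label{sec:frac}

Throughout, $k\geq2$ is fixed. Let $\Delta$ be the convex hull of the unit vectors $\mathbf e_1,\dots,\mathbf e_k$ of $\R^k$, and let $u=(1/k,\dots,1/k)$. A \emph{fractional partition} of a finite set $\Omega$ is a map $X=(X_1,\dots,X_k):\Omega\to\Delta$. We always write $Y=X-u$. Inner products and norms of functions on $\Omega$ are taken with respect to the uniform probability measure. The \emph{defect} of $X$ is
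\[
\delta(X)=\sum_{i\neq j}\langle X_i,X_j\rangle=1-\frac1k-\|Y\|^2 .
\]
It vanishes exactly when $X$ is an ordinary partition.

We call a sequence of subspaces $\cE\subseteq\R^\Omega$ \emph{splittable} if there are fractional partitions with $\delta(X)\to0$ and $\dist(Y,\cE^k)\to0$. Moving each $X(v)$ to a nearest vertex of $\Delta$ shows that one could equally ask for ordinary partitions. A sequence is splittable as soon as each of its subsequences has a splittable subsequence.

A strongly regular graph is primitive if it and its complement are connected. We denote its adjacency matrix by $A$, its valency by $\kappa$, its restricted eigenvalues by $r>0>s$, and their eigenspaces by $\cE_r$ and $\cE_s$. Passing to the complement interchanges these two spaces.

\begin{prop}\label{reduce}
For a sequence of primitive strongly regular graphs, $\rho_k\to1$ if and only if $\cE_s$ is splittable. Both hold if $\dim\cE_s=n-o(n)$.
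\end{prop}

\begin{proof}
Assign the vertices $v$ independently to parts, with probabilities $X(v)$. The expected size of the cut is $\frac{k-1}{k}|E|-\frac n2\langle Y,AY\rangle$. Hence
\begin{equation}\label{rho}
\rho_k=\frac{k}{k-1}\max_X\frac{\langle Y,AY\rangle}{s}.
\end{equation}
Since $\kappa,r>0$, the projection of $Y$ onto $\cE_s^k$ has squared norm at least $\langle Y,AY\rangle/s$. So $\rho_k\to1$ implies that $\cE_s$ is splittable.

Let $\nu=n-\dim\cE_s$, and let $X$ be an extreme point of the polytope of fractional partitions with $Y\in\cE_s^k$. Each $v$ at which $X(v)$ is not integral gives a line along which $X(v)$ can move in both directions. There are $k\nu$ linear constraints, so there are at most $k\nu$ such $v$. Thus $\delta(X)\leq k\nu/n$ and $\rho_k\geq1-2k\nu/n$. This proves the last statement.

It remains to consider a splittable $\cE_s$ with $\nu/n$ bounded away from zero. From $\tr A=0$ we get $\nu r\leq n|s|$, so $r=O(|s|)$. Take $X$ as in the definition of splittable. Its mean tends to $u$, because $\cE_s$ is orthogonal to the constants. By mixing $X$ with a constant fractional partition, with weight $o(1)$, we may assume that the mean is exactly $u$. Then
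\[
\langle Y,AY\rangle=s\|Y\|^2+(r-s)\dist(Y,\cE_s^k)^2=s\,(1-1/k-o(1)),
\]
and \eqref{rho} gives $\rho_k\to1$.
\end{proof}

The extreme point argument is standard in discrepancy theory \cite{BF}. For $k=2$, Janzer, Tomon, and Yip \cite{JTY} have a more general result of this kind.

\begin{lem}\label{cover}
Let $|\Omega|=n$, and let $\mathcal S$ be a family of subsets of total size $n+o(n)$ that covers all but $o(n)$ elements. If $\dist(1_S,\cE)^2=o(|S|/n)$ uniformly for $S\in\mathcal S$, then $\cE$ is splittable.
\end{lem}

\begin{proof}
Give each $S$ an independent uniform colour $i(S)\in\{1,\dots,k\}$, and let $Y'=\sum_S(\mathbf e_{i(S)}-u)1_S$. The expectation of $\dist(Y',\cE^k)^2$ is at most $\sum_S\dist(1_S,\cE)^2=o(1)$. Let $m(v)$ be the number of sets that contain $v$. Put $X(v)=u+Y'(v)$ if $m(v)=1$, and $X(v)=u$ otherwise. The assumptions give $\sum_{m(v)\geq2}m(v)=o(n)$. Hence $\delta(X)=o(1)$, and $\|Y-Y'\|^2$ has expectation $o(1)$.
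\end{proof}

The distance condition holds in particular if $|S|=o(n)$ and $1_S-|S|/n\in\cE$.

\section{New partitions for forms over a fixed field}\label{sec:new}

In this section $F=\F_q$ is fixed, and $\psi$ is a nontrivial additive character of $F$. A \emph{quadratic space} is a finite-dimensional $F$-space $V$ with a quadratic form $Q$ whose polar form $B(x,y)=Q(x+y)-Q(x)-Q(y)$ is nondegenerate.

\subsection{Three geometries}

We consider three types of point sets $\Sigma(V)=\{x\in V:Q(x)\in C\}$. Each comes with a group $\Gamma(V)$ of permutations of $V$, a $\Gamma(V)$-invariant function $\iota(x,y)$, and a group of scalars $\Lambda$.
\begin{enumerate}[I.]
\item \emph{Spheres and cones.} Here $C=\{c_0\}$, $\Gamma(V)$ is the orthogonal group, $\iota(x,y)=B(x,y)$, and $\Lambda=\{\lambda\in F^*:\lambda^2c_0=c_0\}$.
\item \emph{Affine space.} Here $C=F$, $\Gamma(V)$ is generated by the orthogonal group and the translations, $\iota(x,y)=Q(x-y)$, and $\Lambda=\{1\}$.
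\item \emph{Quadratic forms, for $q$ even.} Here $C$ is one of the two fibres of the absolute trace $\tr:F\to\F_2$. The forms $Q_x=Q+B(x,\cdot)^2$ are all quadratic forms with polar form $B$, and $\tr Q(x)$ determines whether $Q_x$ is hyperbolic or elliptic. We let $\Gamma(V)$ be the symplectic group, acting on $V$ through $x\mapsto Q_x$. Further, $\iota(x,y)=Q_x(x+y)=Q(x+y)+B(x,y)^2$ and $\Lambda=\{1\}$.
\end{enumerate}
In all types, $g\in\Gamma(V)$ extends to the element $(x,z)\mapsto(gx,z)$ of $\Gamma(V\perp Z)$.

Call a pair $(x,y)$ \emph{generic} if $x,y$ are linearly independent (type I) or distinct (types II and III). When $\dim V$ is large, the following hold.
\begin{enumerate}[(O1)]
\item For each $c\in F$, the set $\{x:Q(x)+c\in C\}$, with the zero vector removed in type I, is one orbit of $\Gamma(V)$. It has at least $|V|/2q$ elements.
\item Each orbit of $\Gamma(V)$ on generic pairs has at least $|V|^2/2q^3$ elements.
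\end{enumerate}
These are consequences of Witt's theorem. In the three types, the orbit of a generic pair is determined by $(Q(x),Q(y),B(x,y))$, by $Q(x-y)$, and by $(\tr Q(x),Q_x(x+y))$. The densities of these orbits tend to $q^{-3}$, $q^{-1}$, and $(2q)^{-1}$, respectively.

Fix a function $\varphi:F\to\R$ that sums to zero over $F$ (types I and II) or over $\ker\tr$ (type III). Let $T_V$ be the matrix with entries
\[
T_V(x,y)=|V|^{-1/2}\varphi(\iota(x,y)),\qquad x,y\in\Sigma(V).
\]
It commutes with $\Gamma(V)$.

\begin{thm}\label{forms}
Fix $q$, $k$, one of the above geometries, and $\varphi$. Suppose that for some quadratic space $V_*$, the matrix $T_{V_*}$ has a nonzero real $\Lambda$-invariant eigenvector $f_*$ with eigenvalue $\theta$. Let $V=V_*\perp H$, with $H$ hyperbolic and $\dim H\to\infty$, and let $\cE$ be the space of real $\Lambda$-invariant $\theta$-eigenvectors of $T_V$. Then there are $\Lambda$-invariant fractional partitions $X$ of $\Sigma(V)$ such that $\delta(X)\to0$, $\dist(Y,\cE^k)\to0$, and the mean of $X$ tends to $u$.
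\end{thm}

We extend functions and matrices on $\Sigma(V)$ by zero to $V$. For $a\in F$ and $t\in F^*$, define
\[
(M_af)(x)=\psi(aQ(x))f(x),\qquad (\cF_tf)(x)=|V|^{-1/2}\sum_{y\in V}\psi(tB(x,y))f(y).
\]
Up to scalars, these are operators of the Weil representation \cite{Weil}. On an orthogonal sum, each is the tensor product of the corresponding operators on the summands.

The entry $|V|^{1/2}T_V(x,y)$ is a fixed function of $(Q(x),Q(y),B(x,y))\in F^3$, and this function sums to zero over its third variable. In type III this is because $b\mapsto b+b^2$ maps $F$ two-to-one onto $\ker\tr$. Fourier expansion on $F^3$ therefore gives
\begin{equation}\label{expand}
T_V=\sum_{a,b\in F,\ t\in F^*}\alpha_{abt}\,M_a\cF_tM_b,
\end{equation}
with coefficients that do not depend on $V$.

\subsection{A coordinate from an extension field}

An eigenvector on $V$ cannot in general be extended to $V\perp Z$ by ignoring the new variables, because $\cF_t$ maps a constant function to a point mass. We now introduce a substitute for the constant function.

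Let $K=\F_{q^D}$ with $D\geq3$ odd, let $\Tr:K\to F$ be the trace, and let $\Psi=\psi\circ\Tr$. A \emph{$K$-hyperbolic space} is a space $Z=K^\ell\times K^\ell$ with the $K$-valued form $N(w,w')=w\cdot w'$. We denote the polar form of $N$ by $B_N$. With $Q=\Tr N$, the space $Z$ is a hyperbolic quadratic space over $F$. We write $[w]$ for the $K^*$-orbit of $w\in K^\ell$.

Call a function $h$ on $Z$ \emph{neutral} if it is invariant under multiplication by $K^*$ and is a linear combination of characters $z\mapsto\Psi(B_N(\xi,z))$ with $N(\xi)=0$. For example, every function of $[w]$ is neutral.

\begin{lem}\label{gauss}
If $h$ is neutral, $\tau\in K^*$, and $t\in F^*$, then $\cF_t\big(h\,\Psi(\tau N)\big)=h\,\Psi(-t^2N/\tau)$.
\end{lem}

\begin{proof}
Completing the square gives $|Z|^{-1/2}\sum_z\Psi(\tau N(z)+B_N(v,z))=\Psi(-N(v)/\tau)$. For $v=\xi+tx$ with $N(\xi)=0$, this equals $\Psi(B_N(\xi,-tx/\tau))\Psi(-t^2N(x)/\tau)$. So the transform has value $h(-tx/\tau)\Psi(-t^2N(x)/\tau)$ at $x$, and $h(-tx/\tau)=h(x)$.
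\end{proof}

For a quadratic space $V$, put
\[
\tS(V)=\{(x,c)\in V\times K:\ Q(x)+\Tr c\in C\}.
\]
The coordinate $c$ stands for the value of $N$ on a large summand that will be added at the end. The group $\Gamma(V)$ acts on $\tS(V)$ through $x$, and $\lambda\in\Lambda$ acts by $(x,c)\mapsto(\lambda x,\lambda^2c)$.

Extend a function $f$ on $\tS(V)$ by zero, and write $f(x,c)=\sum_{\tau\in K}f_\tau(x)\Psi(\tau c)$. Let $Pf$ be the sum of the terms with $\tau\in F$, and let $f^\circ=f-Pf$. The map $P$ averages $c$ over the cosets of $\ker\Tr$, so it is an orthogonal projection on the functions on $\tS(V)$. On terms with $\tau\notin F$ we define
\begin{align*}
\widetilde M_a\big(f_\tau(x)\Psi(\tau c)\big)&=(M_af_\tau)(x)\,\Psi((\tau+a)c),\\
\widetilde\cF_t\big(f_\tau(x)\Psi(\tau c)\big)&=(\cF_tf_\tau)(x)\,\Psi(-t^2c/\tau).
\end{align*}
Note that $\tau\mapsto\tau+a$ and $\tau\mapsto-t^2/\tau$ permute $K\setminus F$. Let $\widetilde T_V$ be given by \eqref{expand} with these operators. We call $f$ \emph{admissible} if $\widetilde T_Vf^\circ=\theta f^\circ$.

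\begin{lem}\label{moves}
Let $Z\neq0$ be $K$-hyperbolic.
\begin{enumerate}[(i)]
\item If $f$ is admissible and $h$ is neutral on $Z$, then $h(z)f^\circ(x,N(z))$ lies in the $\theta$-eigenspace of $T_{V\perp Z}$.
\item If $f$ is admissible and $g\in\Gamma(V)$, then $f(gx,c)$ is admissible.
\item If an admissible function $f^{[w]}$ on $\tS(V)$ is given for each orbit $[w]$, then
\[
f(x,w,w',c)=f^{[w]}(x,c+w\cdot w')
\]
is admissible on $\tS(V\perp Z)$.
\end{enumerate}
\end{lem}

\begin{proof}
By Lemma \ref{gauss}, the map $f^\circ\mapsto h(z)f^\circ(x,N(z))$ intertwines $\widetilde\cF_t$ with $\cF_t$. It clearly intertwines $\widetilde M_a$ with $M_a$. This gives (i). For $h=1$ the map is injective, since $N$ is onto. Hence $f$ is admissible if and only if $f^\circ(x,N(z))$ lies in the $\theta$-eigenspace. Now (ii) follows, because $g$ commutes with $P$ and $T_{V\perp Z}$.

In (iii), $f^\circ$ is the sum of the terms
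\[
f^{\omega}_\tau(x)\cdot1_\omega(w)\Psi(\tau\,w\cdot w')\cdot\Psi(\tau c)
\]
over all orbits $\omega$ and all $\tau\notin F$. The function $1_\omega$ is neutral. By Lemma \ref{gauss}, the operators $\widetilde\cF_t$ and $\widetilde M_a$ change $\tau$ in the same way in the second and third factors. So they act on each $(f^\omega)^\circ$ separately, which gives (iii).
\end{proof}

We call a fractional partition $X$ of $\tS(V)$ \emph{good} if $V=V_*\perp U$ with $U$ $K$-hyperbolic, $X$ is $\Lambda$-invariant, the coordinates of $Y$ are admissible, and
\begin{equation}\label{leak}
\|PY\|^2=\frac{q}{|K|}\,\|Y\|^2 .
\end{equation}
The constant $X=u$ on $\tS(V_*)$ is good.

We refer to the operation in (iii) as \emph{patching}, and as \emph{lifting} when all $f^{[w]}$ are equal. For fixed $(w,w')$, the map $(x,c)\mapsto(x,c+w\cdot w')$ is a bijection from the corresponding slice of $\tS(V\perp Z)$ onto $\tS(V)$, and it is compatible with $P$. Therefore patching good partitions with a common defect gives a good partition with that defect. The operation in (ii) also preserves goodness and the defect.

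\subsection{Decreasing the defect}

We need neutral functions with controlled support. A dense subset $S$ of a $K$-hyperbolic space $U$ need not support any. The next lemma gets around this by taking $|K|$ copies of $U$, and letting an extra coordinate decide which copy has to lie in $S$.

\begin{lem}\label{local}
There is a constant $\beta\geq1$, depending only on $K$, with the following property. Let $U$ be $K$-hyperbolic, and let $S\subseteq U$ be a $K^*$-invariant set of density at least $\alpha$. Let
\[
U'=\Big(\bigoplus_{j\in K}U\Big)\perp(K^2\times K^2),
\]
with points $p=((x_j)_{j\in K},w,w')$, $w=(w_0,w_1)$, $w'=(w_0',w_1')$, and form $N(p)=\sum_jN(x_j)+w\cdot w'$. Then there is a real neutral function $h$ on $U'$ such that
\begin{enumerate}[(i)]
\item $h(p)\neq0$ implies $w_0\neq0$ and $x_{w_1/w_0}\in S$;
\item $|h|\leq1$ and $\|h\|^2\geq\frac14(\alpha/\beta^2)^{|K|}$;
\item $h$ sums to zero over $w_1'$ when the other coordinates are fixed.
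\end{enumerate}
\end{lem}

\begin{proof}
For $\sigma\in K$, let $\cU_\sigma$ be the unitary operator on functions on $U$ that multiplies the character $\Psi(B_N(\xi,\cdot))$ by $\Psi(\sigma N(\xi))$. Thus $\cU_0$ is the identity. For $\sigma\neq0$, the sum in the proof of Lemma \ref{gauss} shows that all entries of $\cU_\sigma$ have modulus $|U|^{-1/2}$.

Spencer's theorem \cite{Spencer} states that for $m\geq m'$, every $m\times m'$ matrix with entries in $[-1,1]$ maps some vector in $\{\pm1\}^{m'}$ to a vector with entries $O(\sqrt{m'\log(2m/m')})$. Apply it to the real and imaginary parts of the matrices $|U|^{1/2}\cU_\sigma\operatorname{Diag}(1_S)$, $\sigma\neq0$, stacked on top of each other. Here $m'=|U|$ and $m<2|K|m'$. We obtain $h_0:U\to\{0,\pm1\}$ with support $S$ such that $|\cU_\sigma h_0|\leq\beta$ for all $\sigma$, where $\beta$ depends only on $K$.

On the hyperplane $w_0=1$, define
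\[
h_1(p)=\Psi(w_1')\prod_{j\in K}(\cU_{j-w_1}h_0)(x_j).
\]
Put $h_1(p)=h_1(p/w_0)$ if $w_0\neq0$, and $h_1(p)=0$ if $w_0=0$. On $w_0=1$, the function $h_1$ is a linear combination of the functions
\[
\Psi\Big(\sum_jB_N(\xi_j,x_j)+w_1'-w_1\sum_jN(\xi_j)\Big).
\]
Such a function is the character of the vector $\xi=((\xi_j),(0,1),(0,-\sum_jN(\xi_j)))$, and $N(\xi)=0$. On $w_0=t$ we get the characters of the vectors $\xi/t$. Multiplication by the indicator of $w_0=t$ changes only the $w_0'$-coordinate of these vectors. This does not change $N$, since their $w_0$-coordinate is zero. Hence $h_1$ is neutral, and so is $h=\beta^{-|K|}\re h_1$.

The factor with $j=w_1/w_0$ is $h_0(x_j/w_0)$, which gives (i). The factor $\Psi(w_1'/w_0)$ gives (iii). By unitarity, $\|h_1\|^2\geq(1-1/|K|)\alpha^{|K|}$. If $q$ is even, then $h_1$ is real. If $q$ is odd, then $h_1^2$ sums to zero over $w_1'$, so $\|\re h_1\|^2=\frac12\|h_1\|^2$. In both cases (ii) follows.
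\end{proof}

\begin{prop}\label{iterate}
For every $K$ and every $\varepsilon>0$, there is a good partition with defect less than $\varepsilon$.
\end{prop}

\begin{proof}
Let $X$ be a good partition of $\tS(V)$ with $\delta(X)\geq\varepsilon$. We construct a good partition whose defect is smaller by a positive amount that depends only on $\varepsilon$, $k$, $K$, $V_*$, and $f_*$. Starting from $X=u$, this proves the proposition.

Put $\eta=\varepsilon/2k^2$. After renumbering, $\langle X_1,X_2\rangle\geq2\eta$. Call a point \emph{free} for a fractional partition if its first two coordinates there are both at least $\eta$. Since $X_1X_2\leq\min(X_1,X_2)$, the free points of $X$ have density at least $\eta$.

\medskip\noindent
\emph{Step 1: free points for every $c$.}
Lift $X$ to a partition $X^{(0)}$ of $\tS(V_0)$, where $V_0=V\perp Z_0$. As $\dim Z_0\to\infty$, the values of $N$ on $Z_0$ become equidistributed. So, if $Z_0$ is large, then for every $c\in K$ the following holds. At least a proportion $\eta/2$ of the vectors $y$ in the orbit $\{y:Q(y)+\Tr c\in C\}$ of (O1) give a free point $(y,c)$ of $X^{(0)}$.

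\medskip\noindent
\emph{Step 2: free configurations.}
Let $V_1=V_0\perp(K^\ell\times K^\ell)$. Choose $g\in\Gamma(V_1)$ and, for each orbit $[w]$, an element $g_{[w]}\in\Gamma(V_0)$, all uniformly and independently. Define
\[
X^{(1)}(y,c)=X^{(0)}(g_{[w]}y_0,\ c+w\cdot w'),\qquad\mbox{where } gy=(y_0,w,w').
\]
By Lemma \ref{moves}, this is a good partition with defect $\delta(X)$.

Write $V_1=V_*\perp U$. For nonzero $x\in U$, consider the configuration
\[
\mathcal C(x)=\{(a+tx,\,-t^2N(x)):\ a\in\Sigma(V_*),\ t\in K^*\}\subseteq\tS(V_1).
\]
It is $\Lambda$-invariant and has at most $m_*=|V_*||K|$ points. Choose one point $(y,c)$ from each of its $\Lambda$-orbits. The vectors $y$ are nonzero, and any two of them form a generic pair. Indeed, they are distinct, and in type I an equation $a+tx=\lambda(a'+t'x)$ with $\lambda\in F^*$ implies $a=\lambda a'$, $t=\lambda t'$, and $\lambda\in\Lambda$.

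By (O2), two of the vectors $gy$ have the same $[w]$ with probability at most $2q^3|K|^{1-\ell}$. By (O1), a given one has $y_0=0$ with probability at most $2q/|V_0|$. If $Z_0$ and $\ell$ are large, then with probability at least $1/2$ none of this happens. Given such a $g$, the chosen points use different elements $g_{[w]}$. By Step 1 they are then free independently, each with probability at least $\eta/2$. Freeness is $\Lambda$-invariant, so all of $\mathcal C(x)$ is free with probability at least $\frac12(\eta/2)^{m_*}$.

We can therefore fix the random choices such that
\[
S=\{x\in U\setminus\{0\}:\ \mbox{all points of $\mathcal C(x)$ are free for }X^{(1)}\}
\]
has density at least $\alpha=\frac14(\eta/2)^{m_*}$ in $U$. This set is $K^*$-invariant.

\medskip\noindent
\emph{Step 3: the correction.}
Take $U'$ and $h$ from Lemma \ref{local}, and let $V'=V_*\perp U'$. Scale $f_*$ so that $|f_*|\leq1$. On $\tS(V')$, define
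\begin{align*}
X^{(2)}(a,p,c)&=X^{(1)}\big(a+x_i,\ c+N(p)-N(x_i)\big),\\
d(a,p,c)&=f_*(a)\,h(p)\,1_{\{N(p)+c=0\}},
\end{align*}
where $i=w_1/w_0$ if $w_0\neq0$, and $i=0$ otherwise. The partition $X^{(2)}$ is obtained by patching $|K|$ lifts of $X^{(1)}$. So it is good and has defect $\delta(X)$.

The function $d$ is $\Lambda$-invariant, and
\[
d^\circ=f_*(a)\cdot\frac1{|K|}\sum_{\tau\notin F}h(p)\Psi(\tau N(p))\Psi(\tau c).
\]
By Lemma \ref{gauss}, the operators $\widetilde\cF_t$ and $\widetilde M_b$ of $U'$ permute the terms of this sum. Hence $\widetilde T_{V'}$ acts on $d^\circ$ as $T_{V_*}$ acts on $f_*$, and $d$ is admissible.

Where $N(p)+c=0$, we have
\begin{equation}\label{onquadric}
X^{(2)}(a,p,c)=X^{(1)}(a+x_i,-N(x_i)).
\end{equation}
If $d\neq0$, then also $a\in\Sigma(V_*)$ and $x_i\in S$, so the point is free. Therefore
\[
X'=X^{(2)}+\eta\,d\,(\mathbf e_1-\mathbf e_2)
\]
is a fractional partition. It is $\Lambda$-invariant, and $Y'$ has admissible coordinates.

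The right-hand side of \eqref{onquadric} does not depend on $w_1'$. The same formula relates $PY^{(2)}$ to $PY^{(1)}$. By Lemma \ref{local}(iii), $d$ is thus orthogonal to the coordinates of both $Y^{(2)}$ and $PY^{(2)}$. This gives
\[
\|Y'\|^2=\|Y^{(2)}\|^2+2\eta^2\|d\|^2,\qquad \|PY'\|^2=\|PY^{(2)}\|^2+2\eta^2\|Pd\|^2.
\]
For each $(a,p)$, the function $d$ is nonzero for at most one $c$, so $\|Pd\|^2=q|K|^{-1}\|d\|^2$. Hence $X'$ satisfies \eqref{leak} and is good. Finally,
\[
\delta(X)-\delta(X')=2\eta^2\|d\|^2\geq\frac{\eta^2}{2|K||V_*|}\Big(\frac{\alpha}{\beta^2}\Big)^{|K|}\sum_af_*(a)^2,
\]
which does not depend on $V$ or $X$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{forms}]
In a hyperbolic plane over $F$, the indicator of a singular one-dimensional subspace is fixed by all $M_a$, $\cF_t$, and scalars. Tensoring $f_*$ with it shows that we may add hyperbolic planes to $V_*$.

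Fix $K$ and $\varepsilon$. Apply Proposition \ref{iterate} after adding $0,1,\dots,D-1$ hyperbolic planes to $V_*$. Every sufficiently large $V_*\perp H$ is then isometric to $V_2\perp Z$, where $Z$ is $K$-hyperbolic and $V_2$ is one of $D$ fixed spaces carrying a good partition $X$ with $\delta(X)<\varepsilon$.

Consider the fractional partition $X(x,N(z))$ of $\Sigma(V_2\perp Z)$. By Lemma \ref{moves}(i), $Y^\circ(x,N(z))\in\cE^k$. As $\dim Z\to\infty$, the distribution of $(x,N(z))$ tends to the uniform distribution on $\tS(V_2)$. So the defect tends to $\delta(X)$, and the distance from $Y(x,N(z))$ to $\cE^k$ is at most $\|PY\|+o(1)$. The mean of $Y(x,N(z))$ tends to that of $Y$, which equals that of $PY$. By \eqref{leak}, $\|PY\|^2\leq q/|K|$. Since $\varepsilon$ and $q/|K|$ can be taken arbitrarily small, the theorem follows.
\end{proof}

Quadrics over an extension field are a known source of tight sets; see Kelly \cite{Kelly}. The correction $d$ is supported on such a quadric. The role of the factor $h$ is to confine it to the free points.

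\section{Rank 3 graphs and the max-$k$-cut}\label{sec:rank3}

A strongly regular graph has \emph{rank 3} if its automorphism group is transitive on vertices, on ordered pairs of adjacent vertices, and on ordered pairs of distinct nonadjacent vertices. The $q$-Kneser graph $K_q(m,2)$ has the $2$-dimensional subspaces of $\F_q^m$ as vertices, adjacent when they meet trivially. We write $K_1(m,2)$ for the Kneser graph $K(m,2)$.

\begin{thm}\label{main}
Fix $k\geq2$, and let $G_1,G_2,\dots$ be primitive rank 3 graphs whose orders tend to infinity. Then $\rho_k(G_i)\to1$ if and only if no subsequence consists of graphs $K_q(m,2)$ with one and the same $q$, where $q$ is $1$ or a prime power.
\end{thm}

\begin{example}
Join distinct $x,y\in\F_2^{2m}$ if $Q(x-y)=0$, where $Q$ is hyperbolic. Here $n=4^m$, so the eigenvalue bound cannot be attained unless $k$ is a power of $2$. Nevertheless, $\mc_k=\frac{k-1}{4k}\big(n^2+(2+o(1))n^{3/2}\big)$ for every fixed $k$, in agreement with the bound.
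\end{example}

We use the classification of primitive rank 3 groups, which depends on the classification of finite simple groups; see \cite{KL,Liebeck,LS} and the accounts in \cite[Ch.~11]{BVM} and \cite{Skr}. Up to complements and with finitely many exceptions, the primitive rank 3 graphs are the following.
\begin{enumerate}[(a)]
\item The lattice graphs $H(2,m)$ and the graphs $K_q(m,2)$, $q\geq1$.
\item The collinearity graphs of the symplectic, orthogonal, and unitary polar spaces.
\item Graphs on an orbit of nonsingular points of a quadratic space over $\F_2$ or $\F_3$, or of a Hermitian space over $\F_4$. Also, graphs on an orbit of nonsingular hyperplanes of a parabolic quadric over $\F_4$ or $\F_8$.
\item The collinearity graphs of the dual of the Hermitian quadrangle $H(4,q^2)$, and of the geometries $D_{5,5}(q)$ and $E_{6,1}(q)$.
\item The affine polar graphs $VO^\pm_{2m}(q)$, the bilinear forms graphs $H_q(2,m)$, and the graphs $A(5,q)$, $VD_{5,5}(q)$, and $VSz(q)$ on $\F_q^{10}$, $\F_q^{16}$, and $\F_q^4$.
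\item The Paley, Peisert, and Van Lint--Schrijver graphs.
\end{enumerate}
We refer to \cite{BVM} for their parameters and geometry. By Proposition \ref{reduce}, we must show that both restricted eigenspaces are splittable, except that $\cE_s$ is not splittable for $K_q(m,2)$ with $q$ fixed. By passing to subsequences, we may treat one family at a time, with $q$ either fixed or tending to infinity.

\subsection{Orthogonal and unitary graphs over a fixed field}

Let $q$ be fixed. A parabolic quadric in characteristic $2$ has the same collinearity graph as a symplectic space, and is covered in Section \ref{sec:sp}. The other orthogonal graphs on points in (b) and (c) are of type I, with the nonzero $\Lambda$-orbits as vertices. The affine polar graphs are of type II. The graphs on hyperplanes in (c) are of type III, since projection from the nucleus identifies these hyperplanes with the forms $Q_x$.

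In each case, adjacency of distinct vertices is a condition on $\iota$. We may assume that this condition, the set $C$, and the Witt class of $V$ are constant along the sequence. Let $\varphi$ be the indicator of the condition minus its mean. The $\Lambda$-invariant functions on $\Sigma(V)$ form the orthogonal sum of $\cE_r$, $\cE_s$, and a space $\cE_0$. The latter consists of the constants and, for cones, the functions supported at $0$. On $\cE_r\oplus\cE_s$, the symmetric matrix $T_V$ acts as a nonzero multiple of $A$ plus a multiple of the identity. So it preserves all three spaces, and has different eigenvalues on $\cE_r$ and $\cE_s$.

Take for $V_*$ the smallest space in the sequence, and apply Theorem \ref{forms} to both of its eigenvalues. The resulting functions $Y$ are bounded and have mean $o(1)$, so their components in $\cE_0^k$ are $o(1)$. Hence one of them is within $o(1)$ of $\cE_r^k$, and the other is within $o(1)$ of $\cE_s^k$. Both spaces are splittable.

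Now let $V$ be a Hermitian space over $\F_{q^2}$. Evaluating the form on $(x,x)$ makes $V$ a quadratic space over $F$. The vertices of the unitary graph are the nonzero orbits on $\Sigma(V)$ of $\Lambda'=\F_{q^2}^*$. Here $c_0=0$, or $q=2$ and $c_0=1$; in both cases $\Lambda=F^*$. The group $\Lambda'$ preserves orthogonality, so it commutes with the matrix $T_V$ of the orthogonal graph.

It suffices to make the partitions and eigenvectors in Theorem \ref{forms} invariant under $\Lambda'$. Indeed, the $\Lambda'$-invariant parts of the two orthogonal eigenspaces are then nonzero, mutually orthogonal modules for the unitary group. Since this group has rank 3, they are the restricted eigenspaces of the unitary graph.

In the proof of Theorem \ref{forms}, one further lift allows us to assume that $4D$ divides $\dim_FZ$. We can then take for $Z$ a hyperbolic Hermitian space over $\F_{q^{2D}}$. Its norm form $N$ is $K$-hyperbolic, with $w$ and $w'$ ranging over complementary totally isotropic $\F_{q^{2D}}$-subspaces. Since $D$ is odd, taking traces makes $Z$ a Hermitian space over $\F_{q^2}$ with quadratic form $\Tr N$. Embed it in $V$. Its orthogonal complement is isometric to $V_2$, by Witt cancellation.

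We have $\Lambda'\cap K^*=\Lambda$, so $\Lambda'/\Lambda$ acts freely on the nonzero orbits $[w]$. Let $h$ be the indicator of a set of representatives. By Lemma \ref{moves}(i), the coordinates of $h(z)Y^\circ(x,N(z))$ lie in the $\theta$-eigenspace. So does the sum of the images of this function under $\Lambda'/\Lambda$, and these images have disjoint supports. Extend $X(x,N(z))$ from the support of $h$ in the same way, with value $u$ where $w=0$. For each $w\neq0$, the pair $(x,N(z))$ is uniformly distributed on $\tS(V_2)$. All estimates therefore remain valid.

\subsection{Symplectic graphs}\label{sec:sp}

Let $V=\F_q^{2m}$, $m\geq2$, have a nondegenerate alternating form, and let $\cF$ be the unitary Fourier transform defined by this form. Here $q$ may vary. On scalar-invariant functions that vanish at $0$ and sum to zero, $\cF=q^{1-m}(A+I)$, with eigenvalues $\pm1$.

Say that a sequence of scalar-invariant colourings $\chi:V\to\mathbb Z_k$ has \emph{sign} $\sigma=\pm1$ if, for all $k$th roots of unity $\zeta\neq1$, the function $\zeta^\chi$ has mean $o(1)$ and $\|\cF\zeta^\chi-\sigma\zeta^\chi\|=o(1)$. We need colourings of both signs. If we add colourings of $V_1$ and $V_2$ to get a colouring of $V_1\perp V_2$, then the signs multiply.

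For sign $+1$, write $V=\F_{q^m}^2$, with the trace of the determinant as form. The indicators of the $q^m+1$ one-dimensional $\F_{q^m}$-subspaces are fixed by $\cF$. Distribute these subspaces evenly over the colours.

For sign $-1$, first let $V=K^{2\ell}$, where $\ell\geq2$, $K\supseteq\F_q$, and $|K|\to\infty$. Use symplectic coordinates $x_i,y_i$ over $K$. Let $N_0$ be an anisotropic binary form, and put
\[
Q_c=N_0(x_1,y_1)+c\sum_{i\geq2}x_iy_i,\qquad c\in K^*.
\]
We pair these elliptic quadrics; compare the $m$-ovoids of $W(3,q)$ in \cite{BLP}. On the first plane, completing the square shows that $\cF$ maps $\Psi(tN_0)$ to $-\Psi(N_0/(bt))$, for a constant $b\in K^*$. On the other planes, it maps $\Psi(tcx_iy_i)$ to $\Psi(x_iy_i/(tc))$. Summing over $t\in K^*$ gives
\[
\cF\big(1_{\{Q_c=0\}}-1/|K|\big)=-\big(1_{\{Q_{b/c}=0\}}-1/|K|\big).
\]
Colour $K^*$ as evenly as possible, subject to $c$ and $b/c$ getting the same colour $\chi(c)$. Then $\sum_c\zeta^{\chi(c)}(1_{\{Q_c=0\}}-1/|K|)$ has eigenvalue $-1$, and $\sum_c\zeta^{\chi(c)}=O(1)$. All but a proportion $O(1/|K|)$ of the vectors lie on exactly one quadric, and the others lie on none or on all. Colouring a vector by its quadric, and the remaining vectors by $0$, therefore gives sign $-1$.

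If $q\to\infty$, take $K=\F_q$. If $q$ is fixed, write $V=K^4\perp V_2$ with $K=\F_{q^{\lfloor m/4\rfloor}}$, and use sign $+1$ on $V_2$.

\subsection{Geometries over large fields}

For $K_q(m,2)$, the space $\cE_s$ consists of the zero-sum functions of \emph{degree one}, that is, of the form $f(\ell)=\sum_{p\in\ell}x_p$, where $p$ runs over the points of the line or pair $\ell$. So $\dim\cE_r=n-o(n)$ for all $q\geq1$, and $\cE_r$ is splittable by Proposition \ref{reduce} applied to the complement. If $q\to\infty$, then Lemma \ref{cover} applies to $\cE_s$: for each point of a fixed hyperplane, take the set of lines through it. For the lattice graphs, one eigenspace has dimension $n-o(n)$, and Lemma \ref{cover} applies to the other one with the rows.

Let $q\to\infty$ in the rest of this subsection. Consider a parabolic quadric with $q$ odd. Its hyperbolic hyperplane sections $S$ satisfy $1_S-|S|/n\in\cE_r$, and its elliptic ones satisfy $1_S-|S|/n\in\cE_s$; see \cite{BKLP}. Take a nonsingular vector $a$ of the desired type and a nonzero singular vector $p\perp a$. The $q$ sections by $(a+tp)^\perp$, $t\in\F_q$, have the same type and size $(1+o(1))n/q$. They cover all points outside $p^\perp$. So Lemma \ref{cover} applies to both eigenspaces.

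The graphs in (d), and those in (b) that are not symplectic, parabolic, or lattice graphs, have $\kappa=o(n)$ and restricted eigenvalues $\theta,\theta'$ with $\theta'=o(|\theta|)$. Since $\tr A=0$, the eigenspace of $\theta'$ has dimension $n-o(n)$. For $\theta$ we use neighbourhoods $S$ of vertices. From $|\theta\theta'|\leq\kappa$ we get
\[
n\dist(1_S,\cE_\theta)^2\leq\theta'^2+\kappa^2/n=o(\kappa).
\]
Take the neighbourhoods of the points of a line in the polar spaces and the dual quadrangle, of a maximal singular $3$-space in $D_{5,5}(q)$, and of a singular $5$-space in $E_{6,1}(q)$. Every point is collinear with a point of this subspace. For lines this is the polar space axiom. In the last two cases, a point and the subspace lie in a common apartment, and the claim holds there: the maximal $4$-cliques of the halved $5$-cube and the $6$-cliques of the Schl\"afli graph are dominating sets.

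The subspace has $(1+o(1))n/\kappa$ points. In particular, $(n,\kappa)\sim(q^{10},q^7)$ for $D_{5,5}(q)$ and $(n,\kappa)\sim(q^{16},q^{11})$ for $E_{6,1}(q)$. Thus Lemma \ref{cover} applies.

\subsection{The remaining affine graphs}

For the graphs in (e) and (f), each restricted eigenspace is spanned by a set $I=-I$ of additive characters. If $I\cup\{0\}$ contains a subgroup whose order tends to infinity, then Lemma \ref{cover} applies to the cosets of its annihilator.

This covers (e) when $q\to\infty$, because $I$ is invariant under $\F_q^*$. It also covers $H_q(2,m)$ with $q$ fixed. There $I$ consists of the matrices of rank $1$ or of rank $2$. Identifying rows with elements of $\F_{q^m}$, we take the subgroups $\{(x,0)\}$ and $\{(x,bx)\}$, where $b\notin\F_q$.

In (f), the vertex set is $\F_n$, and $I$ is a union of cosets of the $e$th powers. Here $e=2$ for Paley graphs and $e=4$ for Peisert graphs. For Van Lint--Schrijver graphs, $e$ is an odd prime and the characteristic $p$ has order $e-1$ modulo $e$. In that case the subfield of order $p^{(e-1)/2}$ consists of $e$th powers, so the subgroup argument applies if $e\to\infty$.

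Let $e$ be fixed. Weil's bound implies the following \cite[Ch.~5]{LN}: for any $t$ distinct elements $\lambda\in\F_n$, there are $n/e^t+O(t\sqrt n)$ elements $\xi$ such that all $\xi+\lambda$ lie in a given coset of the $e$th powers. Suppose that $Y$ is a combination of a bounded number of characters in $I$, as it is for $X=u$, and that $\delta(X)\geq\varepsilon$. Some product $g=X_iX_j$ with $i\neq j$ has mean at least $\varepsilon/k^2$, and $g$ involves a bounded number of characters. For large $n$, we can thus choose $\xi$ such that $g(x)\psi(\xi x)$ involves only characters in $I$. If $n$ is odd, we also require that $g^2$ be orthogonal to $\psi(2\xi x)$.

Since $g\leq\min(X_i,X_j)$, both of
\[
X(x)\pm(\mathbf e_i-\mathbf e_j)\,g(x)\re\psi(\xi x)
\]
are fractional partitions of the same kind as $X$. One of them has defect at most $\delta(X)-\|g\|^2\leq\delta(X)-\varepsilon^2/k^4$. After a bounded number of steps the defect is below $\varepsilon$. So the eigenspace is splittable.

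\subsection{The Kneser graphs}

It remains to show that $\cE_s$ is not splittable for any sequence of graphs $K_q(m,2)$ with $q$ fixed. Suppose that it is. Then there are partitions whose parts have density $1/k+o(1)$ and whose indicators are within $o(1)$ of functions of degree one.

Restrict such a partition to a random subset or subspace of fixed size or dimension $m_0$. For each part, the squared distance of the restricted indicator to the functions of degree one has expectation $o(1)$. It takes only finitely many values. So, with probability $1-o(1)$, all restricted indicators have degree one.

Let $q=1$ and $m_0=8$, and let $f(ab)=x_a+x_b$ be the restricted indicator of one part. The values of $f$ on four disjoint pairs are asymptotically independent. They are therefore $1,1,0,0$ with probability bounded away from zero. In that case there are distinct $a,a',c,c'$ with $x_a,x_{a'}\geq\frac12$ and $x_c,x_{c'}\leq0$. Differences such as $x_a-x_c=f(ab)-f(cb)$ are integers. Hence $f(aa')-f(cc')\geq2$, a contradiction.

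For $q\geq2$ we use a theorem of Ihringer \cite{Ih}. If $m_0$ is large in terms of $q$, then every set of lines of $\mathrm{PG}(m_0-1,q)$ whose indicator has degree one is, up to complementation, one of the following: the empty set, the lines through a point, the lines in a hyperplane, or the disjoint union of two such sets. For large $m_0$, these sets have density close to $0$, $q^{-2}$, $1-q^{-2}$, or $1$.

On the other hand, almost all pairs of lines in the subspace are skew, and a random skew pair is asymptotically independent as $m\to\infty$. By Chebyshev's inequality, if $m_0$ is large, then with probability at least $1/2$ all restricted parts have density close to $1/k$. This forces $k=q^2$, and each restricted part then contains all lines of a hyperplane. But any two hyperplanes share a line. This contradiction completes the proof of Theorem \ref{main}. \qed

\section{Conclusion}

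For every fixed $k$, we showed that the eigenvalue bound gives the correct second term for the max-$k$-cut of large primitive rank 3 graphs, except for the graphs $K_q(m,2)$ with $q$ bounded. The main step was Theorem \ref{forms}, which is independent of the classification and gives almost equitable partitions for graphs defined by a quadratic form over a fixed field. In geometric terms, all large classical polar spaces of rank at least two can be partitioned into $k$ approximate tight sets and into $k$ approximate $m$-ovoids, where the approximation is in mean square.

Our construction multiplies the dimension by at least $|K|$ in each step, so it gives no useful rate of convergence. We also do not know how much of Theorem \ref{main} depends on symmetry. In both exceptional families, the smallest eigenvalue has multiplicity $o(n)$. It is natural to ask whether $\rho_k\to1$ for all primitive strongly regular graphs in which this multiplicity is at least a fixed proportion of $n$.

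\begin{thebibliography}{99}

\bibitem{BKLP} J. Bamberg, S. Kelly, M. Law, and T. Penttila. Tight sets and $m$-ovoids of finite polar spaces. {\em J. Combin. Theory Ser. A}, 114:1293--1314, 2007.

\bibitem{BLP} J. Bamberg, M. Law, and T. Penttila. Tight sets and $m$-ovoids of generalised quadrangles. {\em Combinatorica}, 29:1--17, 2009.

\bibitem{BF} J. Beck and T. Fiala. ``Integer-making'' theorems. {\em Discrete Appl. Math.}, 3:1--8, 1981.

\bibitem{BCIM} A.E. Brouwer, S.M. Cioab\u{a}, F. Ihringer, and M. McGinnis. The smallest eigenvalues of Hamming graphs, Johnson graphs and other distance-regular graphs with classical parameters. {\em J. Combin. Theory Ser. B}, 133:88--121, 2018.

\bibitem{BVM} A.E. Brouwer and H. Van Maldeghem. {\em Strongly Regular Graphs}. Cambridge University Press, 2022.

\bibitem{CK} K. Cramer, M. Krebs, N. Shabazi, A. Shaheen, and E. Voskanian. The isoperimetric and Kazhdan constants associated to a Paley graph. {\em Involve}, 9(2), 2016.

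\bibitem{DS} E.R. van Dam and R. Sotirov. New bounds for the max-$k$-cut and chromatic number of a graph. {\em Linear Algebra Appl.}, 488:216--234, 2016.

\bibitem{FJ} A. Frieze and M. Jerrum. Improved approximation algorithms for MAX $k$-CUT and MAX BISECTION. {\em Algorithmica}, 18:67--81, 1997.

\bibitem{GJS} S. Glock, O. Janzer, and B. Sudakov. New results for MaxCut in $H$-free graphs. arXiv:2104.06971.

\bibitem{GW} M.X. Goemans and D.P. Williamson. Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. {\em J. ACM}, 42:1115--1145, 1995.

\bibitem{Ih} F. Ihringer. The classification of Boolean degree 1 functions in high-dimensional finite vector spaces. {\em Proc. Amer. Math. Soc.}, 152, 2024.

\bibitem{JTY} O. Janzer, I. Tomon, and F. Yip. Tight bounds for positive discrepancy via eigenvalues. arXiv:2609.37961.

\bibitem{KL} W.M. Kantor and R.A. Liebler. The rank 3 permutation representations of the finite classical groups. {\em Trans. Amer. Math. Soc.}, 271:1--71, 1982.

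\bibitem{Kelly} S. Kelly. Constructions of intriguing sets of polar spaces from field reduction and derivation. {\em Des. Codes Cryptogr.}, 43:1--8, 2007.

\bibitem{LN} R. Lidl and H. Niederreiter. {\em Finite Fields}. Cambridge University Press, 1997.

\bibitem{Liebeck} M.W. Liebeck. The affine permutation groups of rank three. {\em Proc. London Math. Soc.}, 54:477--516, 1987.

\bibitem{LS} M.W. Liebeck and J. Saxl. The finite primitive permutation groups of rank three. {\em Bull. London Math. Soc.}, 18:165--172, 1986.

\bibitem{MP} B. Mohar and S. Poljak. Eigenvalues and the max-cut problem. {\em Czechoslovak Math. J.}, 40:343--352, 1990.

\bibitem{MS} K. Momihara and S. Suda. Conference matrices with maximum excess and two-intersection sets. arXiv:1611.01305.

\bibitem{Nik} V. Nikiforov. Max $k$-cut and the smallest eigenvalue. arXiv:1604.02088.

\bibitem{PT} S. Poljak and Zs. Tuza. Maximum bipartite subgraphs of Kneser graphs. {\em Graphs Combin.}, 3:191--199, 1987.

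\bibitem{Skr} S.V. Skresanov. On 2-closures of rank 3 groups. arXiv:2007.14696.

\bibitem{Spencer} J. Spencer. Six standard deviations suffice. {\em Trans. Amer. Math. Soc.}, 289:679--706, 1985.

\bibitem{Weil} A. Weil. Sur certains groupes d'op\'erateurs unitaires. {\em Acta Math.}, 111:143--211, 1964.

\end{thebibliography}

\end{document}
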